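# Which Zero-Sum Markov Stackelberg Games Can Be Made Convex-Concave?

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a zero-sum Markov Stackelberg game is convex-concave depends on how its policies are parameterized. We ask when one parameterization works for every reward, as occupancy measures do in Markov decision processes, and how many parameters it needs. For Markov policies, one exists exactly when certain visitation matrices have rank at most one. With history-dependent policies one always exists, but almost every game with $S$ states and $A$ leader actions needs exactly $A^S-1$ parameters. We also determine the worst-case dimension when optimality and convexity are approximate. With bounded action sets and a fixed discount factor, relaxing optimality leaves a quasi-polynomial dimension, while relaxing convexity gives a dimension linear in $S$. In reach-avoid problems, even quasi-convexity can require exponentially many parameters.

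## 1 Introduction

Markov games [18] extend Markov decision processes (MDPs) to several players. In a **zero-sum Markov Stackelberg game**, a leader moves first at each state, and a follower answers from a set of actions that depends on that move. Goktas, Prakash and Greenwald [9] study policy gradient methods for the **convex-concave** members of this class. In these games the follower solves a concave problem, and the **marginal function**, the leader's loss against a best response, is convex in the leader's policy parameters.

Membership in this class depends on the parameterization, and the bilinear policies proposed in [9] do not ensure it. Take states and leader actions in $[0,1]$, transition $s'=a$, loss $-s$, discount factor $\gamma$, and policies $\pi_x(s)=xs$ with $x\in[0,1]$. The hypotheses of the lemma on convexity of the marginal function in the appendix of [9] all hold. Yet the discounted loss $-s/(1-\gamma x)$ is strictly concave in $x$ for $s>0$.

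This leaves open whether a better parameterization exists. For a single known reward the question is empty, since one may use a family consisting of one optimal policy. The useful convex parameterizations are chosen before the reward: occupancy measures for MDPs [16], and the sequence form for game trees [21]. We therefore ask:

> Given the dynamics and the coupling constraints, is there a policy parameterization under which the game is convex-concave for every reward? How many parameters does it need?

**Contributions.** We answer both questions for finite state and action spaces. Our impossibility results allow arbitrary parameterizations, including discontinuous ones.

First, we characterize the games that can be made convex-concave with Markov policies (Theorem 1). If the initial distribution has full support and the leader has a choice at every state, they are exactly the games in which the follower cannot influence the transitions.

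Second, we allow history-dependent policies and study the least dimension of a family that is optimal up to $\varepsilon$ and convex up to $\eta$ (Theorems 2–4 and Corollary 1). For $S$ states, two actions per player and $\gamma=1/2$, the results read as follows.

| Optimality | Convexity | Number of parameters |
|---|---|---|
| exact | exact | $2^S-1$, for almost every transition kernel |
| within $\varepsilon$ | exact | $S^{\Theta(\log(1/\varepsilon))}$ in the worst case |
| exact | within $\eta$ | $\tilde O(S/\eta^2)$ always, and at least $\eta^{-2+o(1)}$ in the worst case |

The last two lower bounds hold once $S$ exceeds a polylogarithm of the inverse accuracy.

Third, we construct reach-avoid games in which quasi-convexity for every target set requires exponential dimension (Theorem 5).

These results concern dimension, not running time. Related work is discussed in Appendix A, and all proofs are in Appendix B.

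## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal C)$ for the distributions on a finite set $\mathcal C$.

An **arena** $(\mathcal S,\mathcal A,\mathcal Z,\mu,p,\gamma)$ is a finite game without its reward. Play starts at $s_0\sim\mu$. At state $s$ the leader picks $a\in\mathcal A(s)$, the follower sees $a$ and picks $b\in\mathcal Z(s,a)$, and the next state is drawn from $p(\cdot\mid s,a,b)$. Action sets are non-empty and $\gamma\in(0,1)$. We call $e=(s,a,b)$ a **move** and write $\mathcal E$ for the set of moves. There are $S$ states, at most $A$ leader actions and $B$ follower actions at each turn, and at most $K$ possible successors of each move.

Policies may be randomized and history-dependent. A policy is **Markov** if it has the form $\pi(a\mid s)$ or $\sigma(b\mid s,a)$, and **pure** if it is Markov and deterministic. The sets of pure policies are $\Pi$ and $\Sigma$. The **occupancy measure** of a policy pair is
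$$\nu^{\pi,\sigma}(e)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^{\pi,\sigma}(e_t=e),$$
with marginals $\nu^{\pi,\sigma}(s,a)$ and $\nu^{\pi,\sigma}(s)$. A **reward** is a function $r:\mathcal E\to[0,1]$, paid by the leader to the follower. The payoff, marginal function and value are
$$u_r(\pi,\sigma)=\langle r,\nu^{\pi,\sigma}\rangle,\qquad V_r(\pi)=\max_\sigma u_r(\pi,\sigma),\qquad V_r^*=\min_\pi V_r(\pi).$$

A history $h=(e_0,\dots,e_{t-1})$ has probability $q(h)\,\pi[h]\,\sigma[h]$. The three factors are the products of the probabilities contributed by chance, the leader and the follower.

**Mathematical Concepts.** We use five known facts.

- **(F1)** Some pure policy attains $V_r^*$. Against a Markov $\pi$, some pure $\sigma$ attains $V_r(\pi)$ [16, 18].
- **(F2)** For Markov $\pi,\sigma$, the state occupancy is the unique solution of
$$\nu(s')=(1-\gamma)\mu(s')+\gamma\sum_{s,a,b}\nu(s)\pi(a\mid s)\sigma(b\mid s,a)p(s'\mid s,a,b)$$
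[16]. It is thus a continuous rational function of $(\pi,\sigma,p)$.
- **(F3)** Privately drawing $\pi_i$ with probability $\lambda_i$ and following it is equivalent to a policy with weights $\sum_i\lambda_i\pi_i[h]$ [13].
- **(F4)** There is an absolute constant $C_0$ such that, for every bounded $\mathcal C\subset\mathbb R^d$ and $n\ge1$, some linear $\Phi:\mathbb R^d\to\mathbb R^n$ satisfies $\operatorname{diam}(\mathcal C\cap\ker\Phi)\le C_0n^{-1/2}\,\mathbb E\sup_{v\in\mathcal C}\langle g,v\rangle$, where $g$ is standard Gaussian [20, Theorem 9.4.2].
- **(F5)** If $U\in\{\pm1\}^{k\times l}$ and a real matrix $L$ has $L_{ij}U_{ij}>0$ for all $i,j$, then $\operatorname{rank}L\ge\sqrt{kl}/\|U\|_{\mathrm{op}}$ [8].

## 3 Convex-Concave Parameterizations

**Definition 1.** A **parameterization** of dimension $n$ is a convex set $\mathcal X\subseteq\mathbb R^n$ with any map $x\mapsto\pi_x$ into the leader's policies.

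1. It is **$\varepsilon$-complete** if, for every reward $r$, some $x\in\mathcal X$ has $V_r(\pi_x)\le V_r^*+\varepsilon$.
2. It is **$\eta$-convex** if, for every reward $r$ and finite convex combination $\bar x=\sum_i\theta_ix_i$ in $\mathcal X$,
$$V_r(\pi_{\bar x})\le\sum_i\theta_iV_r(\pi_{x_i})+\eta.$$

We write $D(\varepsilon,\eta)$ for the least dimension of a parameterization with both properties. We call a parameterization **exact** if it has them with $\varepsilon=\eta=0$.

The definition mentions only the leader because coupled constraints take care of the follower. The set $\mathcal Y(x)=\{\nu^{\pi_x,\sigma}:\sigma\text{ a follower policy}\}$ is compact and convex, and the game can be written
$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y(x)}\ \langle r,y\rangle.$$
The follower's problem is then concave, and the marginal function is the support function of $\mathcal Y(x)$. Hence $0$-convexity is equivalent to
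$$\mathcal Y(\theta x+(1-\theta)x')\subseteq\theta\mathcal Y(x)+(1-\theta)\mathcal Y(x')\quad\text{for all }x,x'\in\mathcal X,\ \theta\in[0,1].$$
This is the concavity of the action correspondence required in Assumption 1 of [9].

**Rigidity.** Convexity of a maximum looks like a mild requirement. However, a reward can force any pure policy on the follower while testing any statistic of play, with either sign. Convexity therefore forces affinity.

**Lemma 1.** *In an $\eta$-convex parameterization, for every reward $w$, pure $\sigma$ and convex combination $\bar x=\sum_i\theta_ix_i$,*
$$\Big|u_w(\pi_{\bar x},\sigma)-\sum_i\theta_iu_w(\pi_{x_i},\sigma)\Big|\le\frac{2\eta}{1-\gamma}.$$

Similarly, completeness forces the family to imitate every pure policy.

**Lemma 2.** *Suppose a parameterization is $\varepsilon$-complete for $\{0,1\}$-valued rewards. For each $\pi\in\Pi$ there is $x_\pi\in\mathcal X$ such that $\tilde\pi=\pi_{x_\pi}$ satisfies the following against every follower policy $\sigma$.*

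1. *For every reward $w$, $|u_w(\tilde\pi,\sigma)-u_w(\pi,\sigma)|\le\varepsilon/(1-\gamma)$.*
2. *For every $T$, the laws of the first $T$ moves under $(\tilde\pi,\sigma)$ and $(\pi,\sigma)$ are within total variation distance $\varepsilon/((1-\gamma)\gamma^T)$.*

**Markov Policies.** These two lemmas lead to a complete characterization.

**Theorem 1.** *For any arena, the following are equivalent.*

1. *There is an exact parameterization by Markov policies of dimension at most $SA$.*
2. *For every $\varepsilon>0$, there is an $\varepsilon$-complete, $\varepsilon$-convex parameterization by Markov policies, of any dimension.*
3. *At every state $s$ with $|\mathcal A(s)|\ge2$, the matrix $(\nu^{\pi,\sigma}(s))_{\pi\in\Pi,\sigma\in\Sigma}$ has rank at most one.*

*If $\mu$ has full support and $|\mathcal A(s)|\ge2$ for all $s$, they are also equivalent to:*

4. *The kernel $p(\cdot\mid s,a,b)$ does not depend on $b$.*

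Condition 3 says that the frequency of each decision state is a leader factor times a follower factor. MDPs and game trees both have this property. The theorem shows that it is the only way for Markov policies to give convexity.

The obstruction persists under the assumptions that [9] places on continuous rewards, transitions and correspondences. Given an arena, take states $\mathbf s\in\Delta(\mathcal S)$, leader actions $\mathbf a\in\prod_s\Delta(\mathcal A(s))$, and follower actions $\mathbf b\in\Delta(\mathcal E)$ subject to $\sum_b\mathbf b(s,a,b)=\mathbf s(s)\mathbf a(a\mid s)$. Pay $\langle r,\mathbf b\rangle$ and move to vertex $s'$ with probability $\sum_e\mathbf b(e)p(s'\mid e)$. The reward is linear, the kernel is affine, and the feasible set is concave in $\mathbf a$. Started from a vertex drawn from $\mu$, this game has the arena's marginal function on Markov policies.

## 4 The Dimension of Convex-Concave Parameterizations

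**Exact Parameterizations.** With memory, the leader can mix over pure policies, which gives the normal form of the game. Generically, nothing smaller works.

**Theorem 2.** *Every arena has $D(0,0)\le\prod_s|\mathcal A(s)|-1$. Fix $\mathcal S,\mathcal A,\mathcal Z,\mu,\gamma$ with $|\mathcal Z(s,a)|\ge2$ for all $s,a$. Then equality holds for Lebesgue-almost every kernel $p$.*

**Approximate Parameterizations.** For $\delta=\max\{\varepsilon,\eta\}\in(0,1)$, define the effective horizon
$$H=\left\lceil\frac{\log(4/\delta)}{\log(1/\gamma)}\right\rceil .$$
We read $\delta/\eta$ as $\infty$ when $\eta=0$.

The sequence form truncated at $H$ has $O(S(ABK)^H)$ coordinates. If convexity may be approximate, a linear sketch removes the branching due to chance.

**Theorem 3.** *There is an absolute constant $C$ such that, if $A,B\ge2$ and $\gamma\ge1/2$, every arena satisfies*
$$D(\varepsilon,\eta)\le C\,SH^2\log A\cdot(AB)^H\min\{K^H,(\delta/\eta)^2\}.$$

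In particular, for fixed $A,B,\gamma$, there is an $\eta$-convex family of dimension $S\cdot\mathrm{poly}(1/\eta)$ that contains an exactly optimal policy for every reward. We do not claim that its policies can be computed efficiently from their parameters.

**Lower Bound.** Fix $A,B\ge2$ and $K,m,J\ge1$. Put $M=mJ$, and fix an integer $0\le\kappa\le M$. The **parity arena** consists of $J$ consecutive blocks.

Its states are triples $(j,v,z)$, two exits $\bot_+$ and $\bot_-$, and a sink. Here $j\in[J]$ is the block, $v$ is a word of length at most $m$ over $[A]\times[B]\times[K]$, and $z\in\{\pm1\}$. Play starts at $(1,\emptyset,+1)$.

- **Routing round** ($|v|<m$). The players pick $a\in[A]$ and $b\in[B]$. In the first $\kappa$ routing rounds of the game, chance picks $k\in[K]$ uniformly; afterwards $k=1$. The letter $(a,b,k)$ is appended to $v$.
- **Sign round** ($|v|=m$). The players pick $a,b\in\{\pm1\}$. Play moves to $(j+1,\emptyset,zab)$, or to $\bot_{zab}$ if $j=J$.
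- **Exits and sink.** The players pick signs, which have no effect, and play moves to the sink.

There are at most $4J(ABK)^m$ states, and an exit is occupied in round $T=J(m+1)$. Put
$$\omega=(1-\gamma)\gamma^T,\qquad Q=K^\kappa,\qquad N=(AB)^MQ.$$

**Theorem 4.** *In the parity arena, if $\varepsilon\le\omega/36$ and $\eta\le\omega/(6\sqrt Q)$, then $D(\varepsilon,\eta)\ge N/2$.*

Together, the two bounds determine the worst-case dependence on both accuracies.

**Corollary 1.** *Fix $A,B\ge2$ and $\gamma\in[1/2,1)$. Let $D^*(\varepsilon,\eta)$ be the maximum of $D(\varepsilon,\eta)$ over arenas with at most $S$ states, where $S\ge H^2$. The following hold as $\delta\to0$.*

1. *For fixed $K$, with $W=(AB)^H\min\{K^H,(\delta/\eta)^2\}$,*
$$\delta^{o(1)}\,W\ \le\ D^*(\varepsilon,\eta)\ \le\ S\,\delta^{-o(1)}\,W.$$
2. *With $K$ unrestricted, $D^*(\varepsilon,0)=S^{\Theta(H)}$.*

Thus, when $S=\delta^{-o(1)}$, the exponent of $1/\delta$ is exactly $\log(AB)/\log(1/\gamma)$ for $\eta\ge\varepsilon$. It is exactly $\log(ABK)/\log(1/\gamma)$ for $\eta=0$.

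## 5 Application: Reach-Avoid Problems

In the reach-avoid games of [9], an antagonist (the leader) and a protagonist (the follower) each control their own position. The protagonist may take only those steps that leave the pair of positions in a safe set. We consider finite position sets and the indicator reward of [9]. The protagonist earns $1$ in each round that it spends in a target set $\mathcal T$, and play continues after the target is reached.

It is natural to want one policy architecture for a given map, to be trained for whichever target is specified later. One might also hope that quasi-convexity, meaning convex sublevel sets, is cheaper than convexity. Both relaxations together still leave an exponential cost.

**Theorem 5.** *For each $J\ge1$, there is a deterministic reach-avoid arena with two antagonist positions, $O(J)$ protagonist positions and $\gamma=1-1/(4J)$ that has the following property. Suppose that, for every target set, a parameterization has a quasi-convex marginal function and contains a $1/(64J)$-optimal antagonist policy. Then its dimension is at least $2^J-1$.*

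The number of states, the inverse accuracy and $1/(1-\gamma)$ are all $O(J)$ here. A general analysis of policy gradient with polynomially many parameters must therefore use some other property, such as the gradient dominance used in [6].

## A Related Work

Non-convexity is well known for particular parameterizations, including linear feedback [7] and tabular policies [2, 6]. The example in Section 1 is of this kind. We know of no earlier characterization or dimension bound for convexity that covers all policy parameterizations of a Markov game.

Among positive results, single-controller games have linear programs [15] and game trees have the sequence form [21]. The sufficiency direction of Theorem 1 follows these constructions. The theorem as a whole is a Markov analogue of Kuhn's characterization of perfect recall [13]. Kalogiannis et al. [11] exploit hidden convexity through occupancy measures, with a change of variables that depends on the opponent's policy. Theorem 1 determines when that dependence can be removed.

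Grand-Clément and Petrik [10] give a convex program for regularized robust MDPs, and Schewe [17] gives a linear program for parity and payoff games. Both have exponentially large coefficients and constraints that depend on the payoffs, so they fall outside Definition 1. Fixing the feasible set before the objective is the convention of extension complexity [22]. Lessard and Lall [14] prove a necessity result in a similar spirit for decentralized linear control.

Several of our tools are borrowed. Tracking a parity in the state appears in hardness results for learning against adversaries [1, 4]. The payoff matrix of our parity arena is related to pattern matrices [19], and the spectral step in Theorem 4 is a standard way to bound approximate dimension [12]. Random projections are used to bound approximate rank in [3]. The small-fiber estimate for polytopes in Theorem 3 goes back to Carl and Pajor [5].

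## B Omitted Proofs

### B.1 Convex-Concave Parameterizations

**Proof of Lemma 1.** Consider the reward
$$r(s,a,b)=\tfrac12\mathbf 1[b=\sigma(s,a)]+\tfrac{1-\gamma}2\,w(s,a,b).$$
Fix any leader policy $\rho$ and follower policy $\sigma'$. Couple the plays under $(\rho,\sigma')$ and $(\rho,\sigma)$ so that they agree before the first round $\tau$ in which the follower departs from $\sigma$.

Relative to $\sigma$, the follower loses at least $\frac12(1-\gamma)\gamma^\tau$ from the first term and gains at most $\frac{1-\gamma}2\gamma^\tau$ from the second. Hence $\sigma$ is a best response, and
$$V_r(\rho)=\tfrac12+\tfrac{1-\gamma}2\,u_w(\rho,\sigma).$$
Applying $\eta$-convexity gives one side of the claim. Replacing $w$ by $1-w$ gives the other. ∎

**Proof of Lemma 2.** The reward $r=\mathbf 1[a\ne\pi(s)]$ has value $0$, so some $x_\pi$ has $V_r(\tilde\pi)\le\varepsilon$. Under $(\tilde\pi,\sigma)$, let $\tau$ be the first round in which the leader departs from $\pi$. Then
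$$(1-\gamma)\,\mathbb E\gamma^\tau\le u_r(\tilde\pi,\sigma)\le\varepsilon.$$
Couple this play with the one under $(\pi,\sigma)$ so that they agree before $\tau$. Their payoffs under $w$ differ by at most $\gamma^\tau$, which proves part 1. Part 2 follows from $\mathbb P(\tau<T)\le\gamma^{-T}\mathbb E\gamma^\tau$. ∎

**Proof of Theorem 1.** The implication (1 ⇒ 2) is immediate.

*(2 ⇒ 3).* Fix $s$ and $\pi,\pi'\in\Pi$ with $a=\pi(s)\ne\pi'(s)=a'$. For each $\varepsilon$, let $\rho_\varepsilon$ be the Markov policy with parameter $(x_\pi+x_{\pi'})/2$. Lemmas 1 and 2 give, for all $\sigma\in\Sigma$ and $e\in\mathcal E$,
$$\Big|\nu^{\rho_\varepsilon,\sigma}(e)-\tfrac12\nu^{\pi,\sigma}(e)-\tfrac12\nu^{\pi',\sigma}(e)\Big|\le\frac{3\varepsilon}{1-\gamma}.$$
The Markov policies form a compact set. By (F2), a limit point $\rho$ as $\varepsilon\to0$ satisfies $\nu^{\rho,\sigma}=\frac12(\nu^{\pi,\sigma}+\nu^{\pi',\sigma})$ for all $\sigma\in\Sigma$. Evaluating at $(s,a)$ and $(s,a')$ gives
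$$\nu^{\pi,\sigma}(s)=2\rho(a\mid s)\,\nu^{\rho,\sigma}(s),\qquad \nu^{\pi',\sigma}(s)=2\rho(a'\mid s)\,\nu^{\rho,\sigma}(s).$$
So any two rows whose policies differ at $s$ are linearly dependent.

If the matrix is nonzero, choose a nonzero row $\pi$, and obtain $\pi'$ by changing only the action at $s$. This does not change the probability of ever reaching $s$, so row $\pi'$ is a nonzero multiple of row $\pi$. Every pure policy differs at $s$ from $\pi$ or from $\pi'$. Hence every row is a multiple of row $\pi$.

*(3 ⇒ 1).* At each state with at least two leader actions, write $\nu^{\pi,\sigma}(s)=\phi_s(\pi)\psi_s(\sigma)$ with non-negative factors. For these states put $\xi_\pi(s,a)=\phi_s(\pi)\mathbf 1[\pi(s)=a]$. Let $\mathcal X$ be the convex hull of the $\xi_\pi$. Let $\pi_x(\cdot\mid s)$ be proportional to $x(s,\cdot)$, or arbitrary if that vector vanishes.

Take $x=\sum_\pi\lambda_\pi\xi_\pi$ with $\lambda\in\Delta(\Pi)$, fix $\sigma\in\Sigma$, and put $\bar\nu=\sum_\pi\lambda_\pi\nu^{\pi,\sigma}$. At these states $\bar\nu(s,a)=\psi_s(\sigma)x(s,a)$, so
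$$\bar\nu(s,a)=\bar\nu(s)\,\pi_x(a\mid s).$$
The same identity is trivial at states with one leader action. Averaging the equations (F2) for the pairs $(\pi,\sigma)$ now shows that $\bar\nu$ solves (F2) for $(\pi_x,\sigma)$. Therefore $\nu^{\pi_x,\sigma}=\bar\nu$, and this is affine in $x$.

By (F1), $V_r(\pi_x)$ is a maximum of affine functions of $x$. It equals $V_r(\pi)$ at $x=\xi_\pi$, so the parameterization is exact.

*(4 ⇒ 3).* The state occupancy does not depend on $\sigma$.

*(3 ⇒ 4).* Fix $(s,a)$ and $b,b'\in\mathcal Z(s,a)$. Let $\sigma,\sigma'\in\Sigma$ play $b$ and $b'$ there and agree elsewhere. Choose $\pi'\in\Pi$ with $\pi'(s)\ne a$. Then $\nu^{\pi',\sigma}(s')=\nu^{\pi',\sigma'}(s')$ for every $s'$, and this number is positive because $\mu$ has full support.

In a matrix of rank one, two columns that agree in a nonzero entry are equal. So every $\pi\in\Pi$ has the same state occupancy against $\sigma$ and $\sigma'$. Take $\pi(s)=a$ and subtract the two equations (F2):
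$$\gamma\,\nu^{\pi,\sigma}(s)\,\big(p(\cdot\mid s,a,b)-p(\cdot\mid s,a,b')\big)=0.$$
Since $\nu^{\pi,\sigma}(s)>0$, condition 4 follows. ∎

### B.2 Dimension Bounds

**Proof of Theorem 2.** By (F3), mixtures over $\Pi$ have payoffs that are linear in the mixing weights. With (F1), this gives an exact parameterization of dimension $|\Pi|-1$.

Conversely, take any exact parameterization. By Lemmas 1 and 2, the map $x\mapsto(\nu^{\pi_x,\sigma})_{\sigma\in\Sigma}$ is affine, and its image contains $(\nu^{\pi,\sigma})_{\sigma\in\Sigma}$ for every $\pi\in\Pi$. It suffices to show that these $|\Pi|$ vectors are linearly independent for almost every $p$.

Number the states $1,\dots,S$ so that $\mu(1)>0$. In each $\mathcal Z(s,a)$, name two actions *go* and *stay*. For $\pi'\in\Pi$, let $\sigma_{\pi'}$ play *go* if $a=\pi'(s)$ and *stay* otherwise. Define the square matrix
$$G_p(\pi,\pi')=\nu^{\pi,\sigma_{\pi'}}\big(S,\pi'(S)\big).$$
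If $G_p$ is nonsingular, the vectors are independent. By (F2), $\det G_p$ is rational in $p$ and has no poles on the polytope of kernels. So it is enough to find one kernel at which it is nonzero.

Let *go* lead from $s$ to $\min\{s+1,S\}$, and let all other actions leave the state unchanged. Then
$$G_p(\pi,\pi')=\sum_{s=1}^S\mu(s)\,\gamma^{S-s}\,\mathbf 1\big[\pi=\pi'\text{ on }\{s,\dots,S\}\big].$$
Each indicator matrix is positive semidefinite, and the one for $s=1$ is the identity. Hence $G_p$ is positive definite. ∎

**Proof of Theorem 3.**

*Step 1: a Euclidean norm on policies.* Let $\mathcal H_t$ be the set of histories of $t$ moves with $q(h)>0$. A follower who plays uniformly has $\sigma[h]\ge B^{-t}$, and a leader who does so has $\pi[h]\ge A^{-t}$. Hence all policies satisfy
$$\sum_{h\in\mathcal H_t}q(h)\pi[h]\le B^t,\qquad\sum_{h\in\mathcal H_t}q(h)\sigma[h]\le A^t.\tag{1}$$
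On functions $\xi:\mathcal H_1\cup\dots\cup\mathcal H_H\to\mathbb R$, define
$$\|\xi\|^2=\sum_{t=1}^HB^{-t}\sum_{h\in\mathcal H_t}q(h)\,\xi(h)^2.$$
This Euclidean space has dimension at most $2S(ABK)^H$. For $\pi\in\Pi$ put $\xi_\pi(h)=\pi[h]$, so that $\|\xi_\pi\|^2\le H$ by (1). For $\lambda\in\Delta(\Pi)$ put $\xi_\lambda=\sum_\pi\lambda_\pi\xi_\pi$.

*Step 2: the norm controls the marginal function.* Let $\rho_\lambda$ draw $\pi\sim\lambda$ and follow it forever. Let $\hat\rho_\lambda$ do the same for $H$ rounds and then switch to one fixed pure policy. Clearly
$$|V_r(\rho_\lambda)-V_r(\hat\rho_\lambda)|\le\gamma^H\le\delta/4.\tag{2}$$
For any reward $r$ and any follower policy $\sigma$,
$$u_r(\hat\rho_\lambda,\sigma)=\sum_{t=1}^H\sum_{h\in\mathcal H_t}q(h)\,\xi_\lambda(h)\,\sigma[h]\,c(h).$$
Here $c(h)=(1-\gamma)\gamma^{t-1}r(e_{t-1})$ for $t<H$. For $t=H$, $c(h)$ is the expectation of $(1-\gamma)\sum_{i\ge H-1}\gamma^ir(e_i)$ when play continues from $h$. In both cases $0\le c(h)\le\gamma^{t-1}$, and $c(h)$ does not depend on $\lambda$.

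We have $AB\gamma^2\ge1$ and $\gamma^{H-1}\le\delta$. Cauchy–Schwarz and (1), followed by maximization over $\sigma$, therefore give
$$|V_r(\hat\rho_\lambda)-V_r(\hat\rho_{\lambda'})|\le\Big(\sum_{t=1}^H(AB)^t\gamma^{2(t-1)}\Big)^{1/2}\|\xi_\lambda-\xi_{\lambda'}\|\le\delta\sqrt{H(AB)^H}\,\|\xi_\lambda-\xi_{\lambda'}\|.\tag{3}$$

*Step 3: the sketch.* Let $\mathcal C=\{\xi_\lambda-\xi_{\lambda'}:\lambda,\lambda'\in\Delta(\Pi)\}$. Since $|\Pi|\le A^S$,
$$\mathbb E\sup_{v\in\mathcal C}\langle g,v\rangle=2\,\mathbb E\max_{\pi\in\Pi}\langle g,\xi_\pi\rangle\le2\sqrt{2HS\log A}.$$
If $\eta>0$, then (F4) and (3) give a linear map $\Phi$ into $\mathbb R^n$, with
$$n=\big\lceil32C_0^2\,SH^2\log A\cdot(AB)^H(\delta/\eta)^2\big\rceil,$$
such that
$$\Phi\xi_\lambda=\Phi\xi_{\lambda'}\ \Longrightarrow\ |V_r(\hat\rho_\lambda)-V_r(\hat\rho_{\lambda'})|\le\eta/2\quad\text{for all }r.\tag{4}$$
The identity map also satisfies (4), including when $\eta=0$. Take whichever has the smaller target dimension.

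*Step 4: the parameterization.* Give the pure policies distinct real labels $\iota(\pi)$, and set
$$\Psi(\lambda)=\Big(\Phi\xi_\lambda,\ \sum_\pi\lambda_\pi\iota(\pi)\Big),\qquad\mathcal X=\Psi(\Delta(\Pi)).$$
The point masses have distinct images. We can therefore choose a preimage $\lambda(x)$ of each $x\in\mathcal X$ in such a way that every point mass is chosen.

Let $\bar x=\sum_i\theta_ix_i$ and $\bar\lambda=\sum_i\theta_i\lambda(x_i)$, so that $\Psi(\bar\lambda)=\bar x$. The function $\lambda\mapsto V_r(\hat\rho_\lambda)$ is a maximum of linear functions, so (4) gives
$$V_r(\hat\rho_{\lambda(\bar x)})\le V_r(\hat\rho_{\bar\lambda})+\eta/2\le\sum_i\theta_iV_r(\hat\rho_{\lambda(x_i)})+\eta/2.\tag{5}$$

If $\eta<\varepsilon$, set $\pi_x=\hat\rho_{\lambda(x)}$. This is $\eta$-convex by (5), and $\varepsilon$-complete by (F1) and (2).

If $\eta\ge\varepsilon$, set $\pi_x=\rho_{\lambda(x)}$. This family contains every pure policy, so it is $0$-complete. By (2) and (5), its convexity error is at most $\eta/2+2\cdot\delta/4=\eta$. ∎

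**Proof of Theorem 4.** Take an $\varepsilon$-complete, $\eta$-convex parameterization of dimension $n$. Let $U(\rho,\sigma)$ be the expected sign of the exit reached under $(\rho,\sigma)$.

Call a pure policy of either player **blind** if its action at $(j,v,z)$ depends only on $(j,v)$, and it plays $+1$ at the exits and the sink. Let $\Pi_0$ and $\Sigma_0$ be the sets of blind policies. Below, $\mathbb E_\pi$ and $\mathbb E_\sigma$ are uniform averages over these sets, under which the actions at distinct pairs $(j,v)$ are independent. Take $x_\pi$ and $\tilde\pi$ from Lemma 2.

*Step 1: $U$ is nearly affine in the parameter.* Fix $\sigma\in\Sigma_0$. Let $r_\sigma^\pm$ equal $1$ on the moves inside the blocks at which the follower obeys $\sigma$, and on the moves at $\bot_\pm$. Let it equal $0$ elsewhere.

An obedient play earns at least $1-\gamma^T$. A play with a deviation inside the blocks earns less, since it loses at least $(1-\gamma)\gamma^{T-1}$ and the exit pays at most $\omega$. By the coupling in Lemma 1, $\sigma$ is a best response to every leader policy $\rho$. Thus
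$$V_{r_\sigma^\pm}(\rho)=1-\gamma^T+\tfrac\omega2\big(1\pm U(\rho,\sigma)\big).\tag{6}$$
So $\varphi(x)=U(\pi_x,\sigma)$ preserves convex combinations up to an error of $2\eta/\omega$.

It follows that some affine $L_\sigma:\mathbb R^n\to\mathbb R$ satisfies
$$|U(\tilde\pi,\sigma)-L_\sigma(x_\pi)|\le2\eta/\omega\qquad\text{for all }\pi\in\Pi_0.\tag{7}$$
Indeed, by linear programming duality, the least possible error is the maximum of $\sum_\pi c_\pi\varphi(x_\pi)$ subject to $\|c\|_1\le1$, $\sum_\pi c_\pi=0$ and $\sum_\pi c_\pi x_\pi=0$. When $\|c\|_1=1$, the vectors $2c^+$ and $2c^-$ are distributions with a common barycenter $\bar x\in\mathcal X$. Their averages of $\varphi$ are both within $2\eta/\omega$ of $\varphi(\bar x)$. The sum is half the difference of these averages, which proves (7).

*Step 2: two orthogonal systems.* A **route** $\ell=(\ell_1,\dots,\ell_J)$ lists the words formed in the $J$ blocks. There are $N$ routes of positive chance weight, each of weight $1/Q$.

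For $\pi\in\Pi_0$, define $f_\pi\in\mathbb R^N$ by
$$f_\pi(\ell)=\mathbf 1[\pi\text{ takes the leader's }M\text{ actions in }\ell]\prod_{j=1}^J\pi(j,\ell_j).$$
Define $g_\sigma$ in the same way for $\sigma\in\Sigma_0$. If $\ell_j\ne\ell'_j$, the independent sign $\pi(j,\ell_j)$ occurs exactly once in $f_\pi(\ell)f_\pi(\ell')$, so this product has mean zero. With $R=B^MQ$, we obtain
$$\mathbb E_\pi f_\pi=0,\qquad\mathbb E_\pi f_\pi f_\pi^\top=A^{-M}I=\frac RN\,I,\qquad\mathbb E_\sigma g_\sigma g_\sigma^\top=B^{-M}I.\tag{8}$$

*Step 3: coefficients of an arbitrary policy.* For any leader policy $\rho$, put
$$F_\rho=R\,\mathbb E_\sigma[U(\rho,\sigma)\,g_\sigma]\in\mathbb R^N.$$
A history of $T$ moves is a triple $h=(\ell',\alpha,\beta)$, where $\alpha,\beta\in\{\pm1\}^J$ are the signs played by the leader and follower. We have
$$U(\rho,\sigma)=Q^{-1}\sum_h\rho[h]\,\sigma[h]\prod_j\alpha_j\beta_j.$$
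As in Step 2, $\mathbb E_\sigma[\sigma[h]\,g_\sigma(\ell)]$ vanishes if $\ell'\ne\ell$. It equals $B^{-M}2^{-J}\prod_j\beta_j$ if $\ell'=\ell$. Hence
$$F_\rho(\ell)=2^{-J}\sum_{\alpha,\beta}\rho[\ell,\alpha,\beta]\prod_j\alpha_j.\tag{9}$$
In particular, $F_\pi=f_\pi$ for blind $\pi$. Summing out $\alpha_J,\dots,\alpha_1$ in that order shows that $\sum_\alpha\rho[\ell,\alpha,\beta]\le1$, so $\|F_\rho\|_\infty\le1$.

Against a follower who plays uniformly in every round, $h$ has probability $R^{-1}2^{-J}\rho[h]$. So (9) and part 2 of Lemma 2 give $\|F_{\tilde\pi}-f_\pi\|_1\le2R\varepsilon/\omega$. Therefore
$$\|F_{\tilde\pi}-f_\pi\|_2^2\le4R\varepsilon/\omega\le R/9.\tag{10}$$

*Step 4: counting dimensions.* The map $\Lambda(x)=R\,\mathbb E_\sigma[L_\sigma(x)g_\sigma]$ is affine. By (8), the functions $\sigma\mapsto B^{M/2}g_\sigma(\ell)$ are orthonormal. Bessel's inequality and (7) give
$$\|F_{\tilde\pi}-\Lambda(x_\pi)\|_2^2\le R^2B^{-M}(2\eta/\omega)^2=RQ\,(2\eta/\omega)^2\le R/9.\tag{11}$$
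By (10) and (11), every $f_\pi$ lies within $\frac23\sqrt R$ of $\Lambda(\mathbb R^n)$, an affine subspace of dimension at most $n$. By (8), the mean squared distance from $f_\pi$ to any such subspace is at least $(N-n)R/N$. Thus $1-n/N\le4/9$, and $n\ge5N/9\ge N/2$. ∎

**Remark.** The slack in the last inequality lets us perturb the initial distribution to have full support. A perturbation of size $\zeta$ in total variation changes every marginal function by at most $\zeta$, and hence changes $\varepsilon$ and $\eta$ by at most $2\zeta$.

The proof also covers the single known reward that pays $1$ at $\bot_+$, under the stronger notion of convex-concavity usual for saddle points. Suppose a parameterization contains every pure policy and makes this payoff convex in $x$ against each pure $\sigma$. Reversing the signs of $\sigma$ in the last block negates $U$, so $U$ is affine in $x$. Steps 2–4 then give $n\ge N$.

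**Proof of Corollary 1.** The upper bounds follow from Theorem 3, using $K\le S$ in part 2.

For the lower bound in part 1, take $m=\lfloor\frac12\log_{ABK}H\rfloor$, which tends to infinity. Let $J$ be the largest integer for which $\omega\ge36\delta$. Then $H-O(m)\le T\le H$, so $M=(1-o(1))H$. For small $\delta$, the arena has at most $4H^{3/2}\le H^2$ states.

Let $\kappa\le M$ be the largest integer with $K^\kappa\le(\delta/\eta)^2$. Then $\varepsilon\le\omega/36$ and $\eta\sqrt Q\le\delta\le\omega/6$. Theorem 4 gives
$$D(\varepsilon,\eta)\ge\frac1{2K}(AB)^M\min\{K^M,(\delta/\eta)^2\}\ge\delta^{o(1)}W.$$

For part 2, use two actions per player and $m=1$. Choose $J$ as above, so that $H/2-O(1)\le J\le H/2$. Take $\kappa=J$ and $K=\lfloor S/(16J)\rfloor$, which is at least $\sqrt S/16$ for small $\delta$. The arena has at most $S$ states, and Theorem 4 gives $D(\varepsilon,0)\ge\frac12(4K)^J=S^{\Omega(H)}$. ∎

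### B.3 Reach-Avoid Problems

**Proof of Theorem 5.** Take the parity arena with $A=B=2$, $K=m=1$ and $\gamma=1-1/(4J)$, and identify $[2]$ with $\{\pm1\}$. It is deterministic, with $T=2J$ and $N=4^J$.

We realize it as a reach-avoid arena. The antagonist's position is its last action. The protagonist's positions are the moves of the parity arena, together with a starting position. From a move whose successor state is $s$, the protagonist can step to any $(s,a',b)$. From its starting position, it can step to any move at the initial state. The pair of positions $(a,(s,a',b))$ is safe exactly when $a=a'$, and the starting position is always safe.

Histories in the two arenas correspond bijectively. A target $\mathcal T\subseteq\mathcal E$ gives payoff $\gamma u_{\mathbf 1_{\mathcal T}}$, because each move is paid one round later. Bernoulli's inequality gives
$$\gamma\omega=(1-\gamma)\gamma^{2J+1}\ge\frac1{4J}\Big(1-\frac{2J+1}{4J}\Big)\ge\frac1{16J}.$$
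Viewed in the parity arena, the given parameterization is therefore $(\omega/4)$-complete and has quasi-convex marginal functions, for all $\{0,1\}$-valued rewards.

For blind $\pi,\sigma$, we have $U(\pi,\sigma)=\langle f_\pi,g_\sigma\rangle\in\{\pm1\}$. Part 2 of Lemma 2 gives $|U(\tilde\pi,\sigma)-U(\pi,\sigma)|\le1/2$. By (6) and quasi-convexity, the disjoint sets
$$\{x\in\mathcal X:U(\pi_x,\sigma)\ge1/2\},\qquad\{x\in\mathcal X:U(\pi_x,\sigma)\le-1/2\}$$
are convex. So the points $x_\pi$ with $U(\pi,\sigma)=1$ and those with $U(\pi,\sigma)=-1$ have disjoint convex hulls. Separating these two polytopes gives an affine $L_\sigma$ with $L_\sigma(x_\pi)\,U(\pi,\sigma)>0$ for all $\pi\in\Pi_0$.

The matrix $(L_\sigma(x_\pi))$ has rank at most $n+1$. By (8), the sign matrix $(U(\pi,\sigma))_{\pi\in\Pi_0,\sigma\in\Sigma_0}$ has operator norm at most
$$\sqrt{|\Pi_0|A^{-M}}\,\sqrt{|\Sigma_0|B^{-M}}=\sqrt{|\Pi_0||\Sigma_0|/N}.$$
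Fact (F5) yields $n+1\ge\sqrt N=2^J$. ∎
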